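# A cubic law for the star-shaped space of solutions of wide two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations indicate that the solutions of the negative spherical perceptron form a star once the number $N$ of weights is a large enough multiple of the number $P$ of patterns: some solution is joined to almost all the others by error-free geodesics. We determine how far this picture extends to two-layer ReLU networks without biases, with both layers free, storing random labels on Gaussian inputs. We assume that $P$ is superlinear and at most polynomial in the input dimension, and that the width is much larger than $P$. If $N\ll P^3$, we prove that every configuration is geodesically connected to a vanishing fraction of the solutions, under the flat measure. If $N\gg P^3\ln^2P$, we construct a solution connected to almost all of them. In contrast, any fixed number of typical solutions have a common center throughout this regime.

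---

Independently trained neural networks are usually separated by a barrier along the straight line between them, yet joined by simple bent paths of low loss [1,2]. Connectivity can be proved under width or stability assumptions [3,4], but it says little about the shape of the space of solutions.

Annesi et al. [5] proposed a sharper picture. Using the replica method, they found that the negative spherical perceptron has a *kernel* at low constraint density $P/N$: a set of atypical solutions from which almost every solution is reached along an error-free geodesic. They conjectured that simple mode connectivity is universal in over-parameterized problems, and asked whether the star shape persists in multilayer networks.

Later work has supported this picture. Zambon et al. [6] gave replica and numerical evidence for a star in the tree committee machine at small density. Sonthalia et al. [7] conjectured, and tested, a version modulo permutations for deep networks. The closest rigorous result is that of Lin, Li and Wu [8]. For linear networks, and for two-layer ReLU students of an orthonormal teacher, they proved that finitely many typical minima have a common center. That center depends on the chosen minima, so it need not lie in a kernel.

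Here we prove a lower bound on the over-parameterization that a kernel requires in a wide two-layer ReLU network with random data. We also give a construction that matches it up to a factor $\ln^2P$. The required number of weights is cubic in $P$. We know of no earlier determination of this threshold for such a network.

*The model.* Let $\xi^\mu\sim\mathcal N(0,I_d)$ and uniform labels $y_\mu=\pm1$, $\mu\in[P]$, be independent, and put $x^\mu=\xi^\mu/\|\xi^\mu\|$. The network has $K$ neurons and $N=K(d+1)$ weights $\theta=(a_j,W_j)_{j\le K}$. With $\sigma(t)=\max(t,0)$, its output and stabilities are

$$f_\theta(x)=\sum_{j=1}^K a_j\,\sigma(W_j\cdot x),\qquad \Delta^\mu(\theta)=\frac{y_\mu f_\theta(x^\mu)}{\sqrt K}.$$

The space of solutions $S=\{\theta:\Delta^\mu(\theta)>0\ \forall\mu\}$ is a cone. Let $\gamma$ be the standard Gaussian measure and $\nu=\gamma(\cdot\mid S)$. The radial projection of $\nu$ is the flat measure on the solutions on the sphere, and we call its samples *typical*.

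The geodesic from $\theta$ to $\theta^*$ is the radial projection of the ray $\theta+s\theta^*$, $s\ge0$. Its *barrier* is

$$B(\theta,\theta^*)=\max_{s\ge0}\ \#\{\mu:\Delta^\mu(\theta+s\theta^*)\le0\}.$$

The largest fraction of the solutions visible from a single solution is

$$\mathcal V=\sup_{\theta^*\in S}\ \nu\{\theta:B(\theta,\theta^*)=0\}.$$

We say that a kernel exists when $\mathcal V\to1$.

This is the property predicted for the perceptron, where the criterion of [5] excludes even a single error. Indeed, if unit vectors $W,W'$ with overlap $p$ have margins $\kappa<0$ and $\kappa p$, then all stabilities of $W+sW'$ are at least $\kappa(1+sp)\ge\kappa\|W+sW'\|$.

We write $u\ll v$ for $u/v\to0$. Throughout, $D$ is a fixed constant and

$$d\to\infty,\qquad d\ll P\le d^D,\qquad K\gg P.\tag{1}$$

*The onset of the kernel.* Set $\Lambda=\sqrt{P^3/N}$.

**Theorem.** *Assume (1). The limits in (a) and (b) hold in probability over the data.*

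*(a) If $1\le B_0\ll\min(\Lambda,\sqrt P/\ln P)$, then*
$$\sup_{\theta^*\neq0}\ \nu\{\theta:B(\theta,\theta^*)\le B_0\}\to0 .$$

*(b) If $N\gg P^2$ and $B_1\gg\Lambda\ln P$, then*
$$\sup_{\theta^*\in S}\ \nu\{\theta:B(\theta,\theta^*)\le B_1\}\to1 .$$

*(c) If $1\le k\ll K/P$ and $\theta^1,\dots,\theta^k$ are independent typical solutions, then with probability tending to one some $\theta^*\in S$ has $B(\theta^i,\theta^*)=0$ for all $i$.*

Taking $B_0=1$ and $B_1=1/2$ gives the cubic law: under (1),

$$\mathcal V\to0\quad\text{if }N\ll P^3,\qquad\qquad \mathcal V\to1\quad\text{if }N\gg P^3\ln^2P .$$

In the range $P^2\ln^2P\le N\ll P^3$, the theorem also gives the height of the barrier: the best center makes about $\Lambda$ errors, up to a factor $\ln P$. In (a) the center may depend arbitrarily on the data and need not be a solution.

*Origin of the exponent.* The following argument is heuristic. Move from a typical solution towards a fixed center, far enough to displace the equivalent of $r^2$ neurons. Since the center does not know the starting point, each output changes by a random amount of order $r$. The systematic nonlinear part of the change has order at most $r^2$, and only a fraction $\sqrt{d/P}$ of it can be aligned with random labels. Noise therefore dominates until $r\approx\sqrt{P/d}$. Typical outputs are spread on the scale $\sqrt K$, so about $Pr/\sqrt K\approx\Lambda$ patterns are lost.

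The difficulty in proving (a) is that $\nu$ is conditioned on an exponentially rare event, and the center may exploit the resulting bias. We use the permutation symmetry of the neurons to isolate this bias, and show that it cannot align with the labels. A switching argument on the output weights then turns decreases of the stabilities into errors. Details are in Appendices B and C.

The center in (b) has only $O((P/d)\ln P)$ nonzero neurons, drawn from a measure weakly tilted towards the labels. It is constructed in Appendix D.

*Discussion and conclusions.* Wide two-layer ReLU networks do become star-shaped, in line with the conjecture of [5], but only when $N=P^{3+o(1)}$. Below this size, part (c) shows that a test on a few typical solutions will find a star, although by (a) no center serves a positive fraction of them. For $N\gg P^2$ the optimal barrier is $o(P)$, so a computation of the energy per pattern would not detect it either.

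The theorem does not cover widths $K=O(P)$, solutions selected by a training algorithm, or interpolation after realigning the neurons as in [7]. These cases, and the logarithmic gap, are not settled here.

## Appendix A: Conventions and tools

Put $m=P/d\to\infty$. Let $\Theta(t)=1\{t>0\}$ and $\bar\sigma(t)=\mathbb E\,\sigma(t+G)$, with $G$ standard normal. Constants $c,C>0$ may change from line to line. With probability tending to one, the data satisfy the following.

**(D1)** $\max_\mu|\,\|\xi^\mu\|/\sqrt d-1|=o(1)$, $\ \max_{\mu\ne\lambda}|x^\mu\cdot x^\lambda|\le d^{-1/3}$, and $\sum_\mu y_\mu=o(P)$.

**(D2)** Uniformly over unit vectors $v$, the empirical law of $(\sqrt d\,v\cdot x^\mu)_\mu$ tends to $\mathcal N(0,1)$ in distribution function and in second moment. In particular $\sum_\mu(w\cdot x^\mu)^2\le2m\|w\|^2$ for all $w$.

(D1) follows from Gaussian tail bounds and the law of large numbers. (D2) follows from (D1), from (T1) below applied to half-spaces, and from the convergence of the sample covariance when $P\gg d$ [13].

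We fix a deterministic sequence of data sets with the properties required in each appendix. The symbols $O_p$, $o_p$ and "w.h.p." then refer to $\theta\sim\nu$, to auxiliary randomness, and to an independent *uniformly random index* $\mu$. Thus, by Markov's inequality, $X_\mu=O_p(1)$ implies that with probability close to one, all but a small fraction of the $X_\mu$ are bounded.

Besides the usual concentration inequalities, we use four standard facts.

**(T1)** For a class of sets of VC dimension $v$ and $n$ independent samples, the expected uniform deviation of the empirical frequencies is at most $C\sqrt{v/n}$. The same bound holds for the Rademacher average on any $n$ points [13].

**(T2)** If $\chi$ is 1-Lipschitz and $\chi(0)=0$, then $\mathbb E_y\sup_{t\in T}|\sum_\mu y_\mu\chi(t_\mu)|\le2\,\mathbb E_y\sup_{t\in T}|\sum_\mu y_\mu t_\mu|$ [14].

**(T3)** A function of a Gaussian vector with Hermite components $F_k$ satisfies $\sum_k2^{-k}\|F_k\|_2^2\le\|F\|_{3/2}^2$ [15].

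**(T4)** For a uniform permutation $\pi$ of $[K]$, the sum $\sum_lD_{l\pi(l)}$ has mean $K^{-1}\sum_{l,j}D_{lj}$ and variance at most $(K-1)^{-1}\sum_{l,j}D_{lj}^2$ [16].

## Appendix B: Properties of typical solutions

Write $g_{j\mu}=W_j\cdot x^\mu$, and define $\phi_\mu=(\sigma(g_{j\mu}))_j$ and $\chi_\mu=(\Theta(g_{j\mu}))_j$ in $\mathbb R^K$. Call $W$ *good* if the Gram matrix of these $2P$ vectors is $\succeq cK$ and $\|\phi_\mu\|^2\le K$ for all $\mu$.

**Lemma 1.** *For some $c=c(D)>0$, $W$ is good with $\gamma$-probability at least $1-e^{-cK}$.*

*Proof.* We combine a Hermite expansion, as in [10], with the small-ball method of [11]. For a unit vector $(v,v')\in\mathbb R^{2P}$ and Gaussian $w$, let
$$F(w)=\sum_\mu\big[v_\mu\sigma(w\cdot x^\mu)+v'_\mu\Theta(w\cdot x^\mu)\big].$$
Let $\sigma_k,\Theta_k$ be the Hermite coefficients of $\sigma,\Theta$. Then $\|F_k\|_2^2$ is the quadratic form of the matrix $((x^\mu\cdot x^\lambda)^k)$ at $\sigma_kv+\Theta_kv'$. For $k\ge k_0=\lceil3D\rceil+1$, this matrix has spectrum in $[1/2,2]$ by (D1) and Gershgorin's theorem.

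For $k\ge2$, $\sigma_k\neq0$ exactly when $k$ is even, and $\Theta_k\ne0$ exactly when $k$ is odd. So degrees $k_0$ and $k_0+1$ contribute at least $c$ to $\|F\|_2^2$, and all higher degrees together contribute at most $C$. Hence $\|F\|_2\ge c$, and degrees up to $k_0+1$ carry a fixed fraction of $\|F\|_2^2$. By (T3), $\|F\|_{3/2}\ge c\|F\|_2$. Hölder's inequality then gives $\gamma(|F|\ge c)\ge c$.

The sets $\{|F|\ge c\}$ form a class of VC dimension $O(P)=o(K)$. By (T1) and the bounded differences inequality, with probability $1-e^{-cK}$ each of them contains at least $cK$ of the $W_j$. This is the bound on the Gram matrix. The bound on $\|\phi_\mu\|$ is a Chernoff bound, since $\mathbb E\sigma(G)^2=1/2$. ∎

For good $W$, let $\Pi$ be the orthogonal projection onto the span of all $\phi_\mu$ and $\chi_\mu$. Define dual vectors $u_\mu$ in this span by
$$y_\lambda\,\phi_\lambda\cdot u_\mu=\sqrt K\,\delta_{\lambda\mu},\qquad \chi_\lambda\cdot u_\mu=0\qquad\text{for all }\lambda.$$
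Replacing $a$ by $a+tu_\mu$ adds $t$ to $\Delta^\mu$ and changes no other stability. Goodness gives
$$1\le\|u_\mu\|\le C,\qquad\sum_\mu(u_\mu\cdot v)^2\le C\|\Pi v\|^2\quad(v\in\mathbb R^K).\tag{2}$$

Given $W$, the constraints confine $\Pi a$ to a cone. Hence, under $\nu$,
$$\|\Pi a\|^2\sim\chi^2_{2P},\qquad(1-\Pi)a\ \text{ is standard Gaussian in }\ker\Pi.\tag{3}$$

**Lemma 2.**

*(i) (Transfer.) $\gamma(S)\ge e^{-C_0P}$ for some $C_0=C_0(D)>0$. Hence an event of $\gamma$-probability at most $e^{-2C_0P}$ has $\nu$-probability $o(1)$. In particular, w.h.p. $W$ is good and $\|a\|^2\le2K$.*

*(ii) Given a good $W$, the expected number of patterns with $\Delta^\mu\le\epsilon$ is at most $CP\epsilon$.*

*(iii) For fixed $k$ and any distinct $\mu_1,\dots,\mu_k$, the empirical law of $(a_j,g_{j\mu_1},\dots,g_{j\mu_k})_{j\le K}$ tends in probability to $\mathcal N(0,I_{k+1})$ in quadratic Wasserstein distance.*

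*(iv) If $K\le P^3$, then w.h.p. $\|W_j\|\ge\sqrt d/2$ for all $j$.*

*Proof.* (i) Under $\gamma$, given a good $W$, the vector $\Delta$ is centered Gaussian. Its covariance is $\succeq c$ and has determinant at most $1$ by Hadamard's inequality. The positive orthant therefore has probability at least $(\sqrt c/2)^P$.

(ii) Condition on the line through $a$ parallel to $u_\mu$. On it, $t=a\cdot u_\mu/\|u_\mu\|$ is a standard normal variable conditioned on $t>t_0$, and $\Delta^\mu=(t-t_0)/\|u_\mu\|$. The density of $t$ is at most $1$ if $t_0\le0$, and at most $\mathbb Et$ if $t_0>0$. So $\Delta^\mu\le\epsilon$ has probability at most $\epsilon(\|u_\mu\|+\mathbb E|a\cdot u_\mu|)$. Sum over $\mu$ using (2) and (3).

(iii) Under $\gamma$ these vectors are i.i.d. Gaussian with covariance $I+o(1)$. A fixed deviation of a bounded test function, or of the second moment, has probability at most $e^{-cK}$. Apply (i).

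(iv) Condition on the other neurons, on the direction of $W_j$, and on $z=a_j\|W_j\|$. The constraints then do not involve $t=\|W_j\|$, which has density proportional to $t^{d-2}e^{-t^2/2}e^{-z^2/(2t^2)}$. The last factor is increasing, so $t$ stochastically dominates a $\chi_{d-1}$ variable. Take a union bound over $j$. ∎

## Appendix C: Proof of the lower bound

### 1. Choice of scale and further properties of the data

Under the hypothesis of (a), $K\le P^3$ eventually. Choose $L$ with $B_0\ll L\ll\min(\Lambda,\sqrt P/\ln P)$, and put
$$r=L\sqrt K/P,\qquad R=\big((1+r)\sqrt m\big)^{1/2}.$$
Since $r/\sqrt m\le L/\Lambda\to0$, we have $1+r\ll R\ll\sqrt m$. Define
$$Y(w)=\sum_\mu y_\mu\sigma(w\cdot x^\mu),\qquad \ell_\mu(w)=\min\Big(1,\frac{L\|w\|}{P\sqrt d\,|w\cdot x^\mu|}\Big),\qquad \ell=\sum_\mu\ell_\mu.$$

For a block of neurons $I\subset[K]$, let
$$T_{I\mu}=\sum_{j\in I}a_j\Theta(g_{j\mu}),\qquad A_{I\mu}=\sum_{j\in I}\sigma(g_{j\mu}).$$
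We omit $I$ when $I=[K]$. Let $\mathcal E_I\subset\mathbb R^P$ be the space of vectors $(v\cdot x^\mu+T_{I\mu}\,v'\cdot x^\mu+tA_{I\mu})_\mu$, with $v,v'\in\mathbb R^d$ and $t\in\mathbb R$. Its dimension is at most $2d+1$.

Let $\mathcal C$ be the convex hull of the vectors $\pm(\sigma(\sqrt d\,v\cdot x^\mu-\tau))_\mu$, with $\|v\|=1$ and $0\le\tau\le\sqrt d$. Write $[t]_c$ for $t$ clipped to $[-c,c]$, and set
$$\operatorname{cor}(I)=\sup_{e\in\mathcal E_I,\ f\in R\,\mathcal C}\ \frac1P\sum_\mu y_\mu[e_\mu+f_\mu]_1 .$$

For $C$ large, the following hold with probability arbitrarily close to one, and we assume them from now on.

**(D3)** $\int e^{Y(w)^2/(CP)}\,d\gamma(w)\le C$.

**(D4)** $\int e^{\ell(w)}\,d\gamma(w)\le P^{CL}$.

**(D5)** For every $\eta\in\{1,\frac12,\frac13,\dots\}$, eventually $\gamma(\operatorname{cor}(I)>\eta)\le e^{-\eta^2P/8}$ for all $I$.

*Proof of (D3).* By (T2) and Markov's inequality, we may assume $|Y(w)|\le C\sqrt P\|w\|$ for all $w$. For a large enough constant in (D3), the region $\|w\|>2\sqrt d$ then contributes at most $\int_{\|w\|>2\sqrt d}e^{\|w\|^2/8}d\gamma\le1$. For $\|w\|\le2\sqrt d$, $Y(w)$ is a Rademacher sum of variance at most $8P$ by (D2). Hence $\mathbb E_ye^{Y^2/(32P)}\le\sqrt2$, and Markov's inequality applies.

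*Proof of (D4).* For fixed $w$, the $\ell_\mu(w)\in[0,1]$ are independent, with mean at most $C(L/P)\ln P$. So $\mathbb Ee^{\ell(w)}\le P^{CL}$, and Markov's inequality applies.

*Proof of (D5).* This is a margin bound in the style of [12]. Fix the patterns and $\theta$, and take $R\ll R'\ll\sqrt m$. By (D2), every $f\in R\,\mathcal C$ has $\|f\|^2\le2R^2P$. So $|f_\mu|\le R'-1$ for all but $o(P)$ indices, and for these $[e_\mu+f_\mu]_1=[[e_\mu]_{R'}+f_\mu]_1$.

We have $[e]_{R'}=-R'+\int_{-R'}^{R'}1\{e>t\}\,dt$, so by (T1) the clipped vectors have Rademacher average $O(R'/\sqrt m)$. By (T2), the average of $R\,\mathcal C$ is at most $4R/\sqrt m$. Another use of (T2) gives $\mathbb E_y\operatorname{cor}(I)=o(1)$, uniformly.

By bounded differences, $\mathbb P_y(\operatorname{cor}(I)>\eta)\le e^{-\eta^2P/4}$ eventually. Integrate over $\gamma$, apply Markov's inequality, and take a union bound over the at most $P^3$ values of $|I|$. A diagonal argument handles all $\eta$. ∎

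By (D3), a Chernoff bound and transfer, w.h.p. $\sum_jY(W_j)^2\le CPK$. The vector $(Y(W_j))_j=\sum_\mu y_\mu\phi_\mu$ lies in the range of $\Pi$. Hence $\sum_\mu\Delta^\mu\le C\sqrt P\|\Pi a\|=O_p(P)$. Together with (2) and (3), this gives
$$\Delta^\mu=O_p(1),\qquad a\cdot u_\mu=O_p(1).\tag{4}$$

Now fix any sequence of nonzero centers $\theta^*=(b_l,w_l)_{l\le K}$, rescaled so that
$$\sum_l\big(b_l^2+\|w_l\|^2/d\big)=r^2.$$
Let $V$ be the set of $\theta\in S$ for which $\theta+\theta^*$ makes at most $B_0$ errors. To prove (a), it suffices to show that every subsequence has a further subsequence along which $\nu(V)\to0$.

### 2. Decoupling the center from the typical solution

Dropping the index $\mu$ where convenient, put
$$h_l=w_l\cdot x^\mu,\qquad r_\mu^2=\sum_l(b_l^2+h_l^2),\qquad \psi_h(g)=\sigma(g+h)-\sigma(g),\qquad \Psi_\mu=(\psi_{h_l}(g_l))_l .$$
By (D2), the average of $r_\mu^2$ is at most $2r^2$. Also $\|\Psi_\mu\|\le r_\mu$. Let $\bar b,\bar w,\bar h$ denote averages over $l\in[K]$.

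The change of output is
$$F_\mu=f_{\theta+\theta^*}(x^\mu)-f_\theta(x^\mu)=H_\mu+\sum_l\Phi_l(a_l,g_l),$$
where
$$H_\mu=\bar h\,T_\mu+\bar b\,A_\mu,\qquad \Phi_l(a,g)=a\big[\psi_{h_l}(g)-\bar h\Theta(g)\big]+b_l\sigma(g+h_l)-\bar b\sigma(g).$$
The term $H_\mu$ is invariant under relabeling of the neurons of $\theta$. We will show that the other term behaves as if there were no constraints. Let $a'_l$ and $g'_{l\mu}$ be independent standard normal variables, independent of $\theta$, and define
$$\tilde F_\mu=H_\mu+\sum_l\Phi_l(a'_l,g'_{l\mu}).$$

**Lemma 3.** *(i) $u_\mu\cdot\Psi_\mu=o_p(r)$.*

*(ii) For every bounded Lipschitz $\chi$, the variables $P^{-1}\sum_\mu\chi(y_\mu F_\mu/r)$ and $P^{-1}\sum_\mu\chi(y_\mu\tilde F_\mu/r)$ have the same limit laws along any subsequence.*

*Proof. Step 1: averages over relabelings.* We have $\sum_l\Phi_l(a,g)=a\,\zeta_1(g)+\zeta_2(g)$, where
$$\zeta_1(g)=\sum_l[\psi_{h_l}(g)-h_l\Theta(g)],\qquad\zeta_2(g)=\sum_lb_l\psi_{h_l}(g).$$
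Since $|\psi_h(g)-h\Theta(g)|\le|h|\,1\{|g|\le|h|\}$,
$$|\zeta_1(g)|\le\min\Big(\sqrt Kr_\mu,\frac{r_\mu^2}{|g|}\Big)\le O_p(\sqrt Kr)\,\min\Big(1,\frac L{P|g|}\Big).\tag{5}$$
By Lemma 2(iv), the last factor at $g=g_j$ is w.h.p. at most $2\ell_\mu(W_j)$ for all $j$.

Take $\ell_0=CL\ln P=o(\sqrt P)$, with $C$ so large that (D4) gives $\int e^{(\ell-\ell_0)_+}d\gamma\le1+P^{-3}$. Since $K\le P^3$, a Chernoff bound and transfer give $\sum_j(\ell(W_j)-\ell_0)_+\le CP$ w.h.p. Therefore
$$\frac1P\sum_{\mu,j}\ell_\mu(W_j)^2\le\frac{K\ell_0+CP}P=o(K),$$
$$\frac1P\sum_{\mu,j}|(\Pi a)_j|\,\ell_\mu(W_j)\le\|\Pi a\|\,\frac{\ell_0\sqrt K+CP}P=o_p(\sqrt K).$$
Write $\boldsymbol\zeta=(\zeta_1(g_j))_j$. The first estimate and (5) bound $\|\boldsymbol\zeta\|$, and hence $(1-\Pi)a\cdot\boldsymbol\zeta$ by (3). The second bounds $\Pi a\cdot\boldsymbol\zeta$. We obtain
$$\|\boldsymbol\zeta\|=o_p(Kr),\qquad a\cdot\boldsymbol\zeta=o_p(Kr).\tag{6}$$

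Next, $|\zeta_2|\le r_\mu^2$. By Hoeffding's inequality and transfer, the average of $\zeta_2(g_j)$ differs from $\mathbb E\zeta_2(G)$ by $O_p(r^2\sqrt{P/K})=O_p(rL/\sqrt P)=o_p(r)$. Thus
$$\frac1K\sum_{l,j}\Phi_l(a_j,g_j)=\mathbb E\zeta_2(G)+o_p(r).\tag{7}$$
The same holds for $(a'_j,g'_j)$, by (5) and Chebyshev's inequality.

*Step 2: proof of (i).* The measure $\nu$ is invariant under relabeling, and the entries of $u_\mu$ are permuted along with the neurons. Apply (T4) to $D_{lj}=(u_\mu)_j\psi_{h_l}(g_j)$. The variance is at most $Cr_\mu^2/K$. Since $u_\mu\cdot\chi_\mu=0$, the mean is $u_\mu\cdot\boldsymbol\zeta/K$, which is $o_p(r)$ by (6).

*Step 3: proof of (ii).* Fix $k$. Draw distinct random indices $\mu_1,\dots,\mu_k$, the *unordered* set of neurons of $\theta$, and the primed variables, all independently. Match the $K$ points $(a_j,g_{j\mu_1},\dots,g_{j\mu_k})$ to the rows $(a'_l,g'_{l\mu_1},\dots,g'_{l\mu_k})$ so as to minimize the mean squared distance $\varepsilon^2$, breaking ties at random. Give each neuron the label of its row.

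The rows are exchangeable, so the labeling is uniform. Hence $\theta$ has law $\nu$ and is independent of the indices. By Lemma 2(iii), $\varepsilon=o_p(1)$.

Take $\mu=\mu_i$. For fixed $\eta>0$, uniformly in $t$, the fraction of matched pairs with $\Theta(g_j+t)\ne\Theta(g'_j+t)$ is at most $\varepsilon^2/\eta^2+\eta+o_p(1)$. By Cauchy–Schwarz,
$$\sup_t\frac1K\sum_j\big[a_j\Theta(g_j+t)-a'_j\Theta(g'_j+t)\big]^2=o_p(1).$$
Let $D_{lj}=\Phi_l(a_j,g_j)-\Phi_l(a'_j,g'_j)$. Since $\psi_h(g)=h\int_0^1\Theta(g+th)\,dt$ and $\sigma$ is 1-Lipschitz,
$$\frac1K\sum_{l,j}D_{lj}^2=o_p(1)\sum_l(b_l^2+h_l^2+\bar b^2+\bar h^2)=o_p(r^2).$$

Given the unordered set of matched pairs, their order is uniform. So (T4) and (7) give $F_{\mu_i}-\tilde F_{\mu_i}=o_p(r)$ for each $i\le k$. Since $H$ depends only on the unordered neurons, the $\tilde F_{\mu_i}$ have their correct joint law in this coupling. The $k$-th moments of the two bounded variables in (ii) therefore differ by $o(1)$, for every $k$. ∎

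### 3. A positive fraction of the stabilities decrease

Set $\alpha_b=\sqrt K|\bar b|/r$ and $\alpha_w=\sqrt{K/d}\,\|\bar w\|/r$. Both lie in $[0,1]$. Pass to a subsequence along which they converge.

**Lemma 4.** *For every $\delta>0$ there is $\rho>0$ such that, with probability at least $1-\delta-o(1)$, at least $\rho P$ patterns have $y_\mu F_\mu\le-\rho r$.*

*Proof.* By Lemma 3(ii) with a ramp function, it suffices to prove this for $\tilde F$. A failure probability $O(\delta)$ is enough, and constants may depend on $\delta$.

Let $\mathbb E'$ denote expectation over $g'$ given $(\theta,a')$. Under it, the $\tilde F_\mu$ are independent and have variances $O_p(r^2)$. Their means are
$$Q_\mu=H_\mu+\sum_l\Big[(a'_l+b_l)\big(\bar\sigma(h_l)-\bar\sigma(0)\big)-\tfrac12a'_l\bar h\Big].\tag{8}$$

*Step 1: the mean cannot follow the labels.* Write $\bar\sigma(t)=\bar\sigma(0)+t/2+q(t)$, where
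$$0\le q(t)=\tfrac12\,\mathbb E(|t|-|G|)_+\le\min(|t|,t^2).$$
Then $Q_\mu-H_\mu$ is a linear function of $x^\mu$ plus $\sum_l(a'_l+b_l)q(h_l)$. With $s_l=\|w_l\|/\sqrt d$, the formula for $q$ shows that $(q(h_{l\mu}))_\mu\in s_l\,\mathcal C$.

Let $\epsilon=\sqrt{(1+r)/R}\to0$. We have
$$\sum_l|b_l|s_l+\sum_{l:\,s_l>\epsilon}|a'_l|s_l=O_p(r^2/\epsilon)=o_p(rR),$$
so w.h.p. the corresponding terms sum to an element of $rR\,\mathcal C$. The remaining sum, $\sum_{l:\,s_l\le\epsilon}a'_lq(h_l)$, has mean square at most
$$\sum_ls_l^2\ \sup_{\|v\|=1}\frac1P\sum_\mu\min(z_\mu^2,\epsilon^2z_\mu^4),\qquad z_\mu=\sqrt d\,v\cdot x^\mu.$$
This is $o(r^2)$ by (D2).

It remains to treat $H_\mu$. Fix $\eta$ as in (D5), and split the neurons into $\lceil16C_0/\eta^2\rceil$ nearly equal blocks. These are independent under $\gamma$. By (D5) and transfer, w.h.p. some block $I$ has $\operatorname{cor}(I)\le\eta$. For every block, (T4) gives
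$$T_\mu=\frac K{|I|}T_{I\mu}+O_p(\sqrt K),\qquad A_\mu=\frac K{|I|}A_{I\mu}+O_p(\sqrt K).$$
Thus $H$ is an element of $\mathcal E_I$ up to an error $O_p((\alpha_w+\alpha_b)r)$.

We conclude that w.h.p. there is a vector $Z$ with
$$\frac1P\sum_\mu[y_\mu Z_\mu]_1\le\eta,\qquad Q_\mu/r=Z_\mu+O_p(\alpha_w+\alpha_b)+o_p(1).\tag{9}$$

*Step 2: the case $\lim\alpha_b>0$.* By Lemma 2(iii), $\bar bA_\mu=K\bar b\,(\bar\sigma(0)+o_p(1))$, which has order $\sqrt Kr$. Since $|T_\mu|\le\sqrt K\|\Pi a\|$, we have $\bar hT_\mu=O_p(\sqrt Pr)$. Also $\tilde F_\mu-H_\mu=\mathbb E\zeta_2(G)+O_p(r)=O_p(r^2+r)$. Both are $o_p(\sqrt Kr)$. So almost all patterns whose label has the sign opposite to $\bar b$ satisfy $y_\mu\tilde F_\mu\le-r$, and they are about half of the total.

*Step 3: the case $\lim\alpha_w>0$.* Use (9) with $\eta=1/2$. At least $P/4$ patterns have $y_\mu Z_\mu<1$, and $\tilde F_\mu/r-Z_\mu=O_p(1)$.

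Given a good $W$ and $\Delta$, the vector $(T_\mu)=(a\cdot\chi_\mu)$ is Gaussian. Its covariance is a Schur complement of the Gram matrix in Lemma 1, so it is $\succeq cK$. We may therefore write
$$\tilde F_\mu=\tilde F^0_\mu+\sqrt{cK}\,(\bar w\cdot x^\mu)\,G_\mu,$$
where the $G_\mu$ are i.i.d. standard normal and independent of $\tilde F^0$.

The last term is $O_p(r)$. So, with probability at least $1-\delta$, at least $P/5$ patterns have $y_\mu\tilde F^0_\mu\le Cr$. By (D2), at least $P/6$ of these have $\sqrt K|\bar w\cdot x^\mu|\ge cr$. Given $\tilde F^0$, each of them independently satisfies $y_\mu\tilde F_\mu\le-r$ with probability bounded below. The law of large numbers concludes this case.

*Step 4: the case $\alpha_b,\alpha_w\to0$.* Since $\eta$ is arbitrarily small, (9) gives $P^{-1}\sum_\mu[y_\mu Q_\mu/r]_1\le o_p(1)$. We have $y_\mu Q_\mu=\mathbb E'|\tilde F_\mu|-2\,\mathbb E'(y_\mu\tilde F_\mu)_-$, and $[u-2v]_1\ge[u]_1-2[v]_1$ for $u,v\ge0$. Hence
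$$\frac2P\sum_\mu\big[\mathbb E'(y_\mu\tilde F_\mu)_-/r\big]_1\ \ge\ \frac1P\sum_\mu\big[\mathbb E'|\tilde F_\mu|/r\big]_1-o_p(1).\tag{10}$$

We bound the right side from below. Let $J_\mu=\{l:h_{l\mu}\ge0\}$ and $\varrho_\mu^2=\sum_{l\in J_\mu}(b_l^2+h_l^2)$. By (D2), for each $l$ at least $P/4$ patterns have $h_{l\mu}\ge s_l/2$. Minkowski's inequality then shows that the average of $\varrho_\mu$ is at least $r/8$. The average of $\varrho_\mu^2$ is at most $2r^2$, so at least $P/512$ patterns have $\varrho_\mu\ge r/16$. After discarding $o(P)$ of them, we also have $\sqrt K(|\bar b|+|\bar h|)=o(r)$. For each remaining pattern there are two possibilities.

- Suppose $\sum_{J_\mu}h_l^2\ge\varrho_\mu^2/2$. For $h\ge0$ we have $\bar\sigma(h)-\bar\sigma(0)\ge h/2$. So by (8), given $\theta$, the variable $Q_\mu$ is Gaussian in $a'$ with standard deviation at least $cr$. Therefore $\mathbb E'|\tilde F_\mu|\ge|Q_\mu|\ge\delta r$, except with probability $O(\delta)$.

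- Suppose $\sum_{J_\mu}b_l^2\ge\varrho_\mu^2/2$. Let $g''$ be an independent copy of $g'$, and put $X_l=\Phi_l(a'_l,g'_l)-\Phi_l(a'_l,g''_l)$. The $X_l$ are independent and symmetric under $\mathbb E'$. If $l\in J_\mu$ and $g'_l,g''_l>0$, then $X_l=(b_l-\bar b)(g'_l-g''_l)$. By the Khintchine and Minkowski inequalities,
$$2\,\mathbb E'|\tilde F_\mu|\ge\mathbb E'\Big|\sum_lX_l\Big|\ge c\Big(\sum_l(\mathbb E'|X_l|)^2\Big)^{1/2}\ge cr.$$

By Markov's inequality, the right side of (10) is thus bounded below with probability $1-O(\delta)$. On that event, at least $cP$ patterns have $\mathbb E'(y_\mu\tilde F_\mu)_-\ge cr$. Outside a further event of probability $\delta$, half of these have conditional variance at most $Cr^2$. By the Paley–Zygmund inequality, each of them has $y_\mu\tilde F_\mu\le-cr/2$ with conditional probability bounded below. Conditional independence concludes the proof. ∎

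### 4. From decreasing stabilities to errors

**Lemma 5.** *For every $\rho>0$, $\ P^{-1}\sum_\mu\nu(\theta\in V,\ y_\mu F_\mu\le-3\rho r)\to0$.*

*Proof.* Fix $M\ge1$. Let $U_\mu$ be the set of $\theta\in V$ for which $W$ is good, $y_\mu F_\mu\le-3\rho r$, and
$$\Delta^\mu\le M,\qquad|a\cdot u_\mu|\le M,\qquad r_\mu\le Mr,\qquad M|u_\mu\cdot\Psi_\mu|\le\rho r.$$
By (4) and Lemma 3(i), it suffices to show that $P^{-1}\sum_\mu\nu(U_\mu)\to0$ for each $M$.

Put $\epsilon=\rho r/\sqrt K=\rho L/P$. At fixed $W$, consider the lines parallel to $u_\mu$ that meet $U_\mu$. Let $U'_\mu$ be the union of their segments $\{0<\Delta^\mu\le\epsilon\}$. On each such line, the longer segment $\{0<\Delta^\mu\le M\}$ lies in $S$, and the Gaussian density varies along it by a factor bounded in terms of $M$. Hence
$$\nu(U'_\mu)\ge c_M\,\epsilon\,\nu(U_\mu).\tag{11}$$

We now bound the overlap of the sets $U'_\mu$. Moving $a$ by $tu_\lambda$ changes $F_\mu$ by $t\,u_\lambda\cdot\Psi_\mu$. Taking $\lambda=\mu$, we see that every $\theta\in U'_\mu$ satisfies
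$$y_\mu f_{\theta+\theta^*}(x^\mu)=\sqrt K\Delta^\mu+y_\mu F_\mu\le\rho r-2\rho r=-\rho r.$$
A move by $tu_\lambda$ with $\lambda\ne\mu$ and $|t|\le M$ can repair this error only if $M|u_\lambda\cdot\Psi_\mu|\ge\rho r$. By (2), at most $C_1=CM^4/\rho^2$ indices $\lambda$ have this property.

Suppose that $\theta\in U'_\mu$ for every $\mu$ in a set $J$. For each $\lambda\in J$, some such move along $u_\lambda$ takes $\theta$ into $V$. That move repairs at least $|J|-1-B_0$ of the other errors in $J$. Counting pairs gives $|J|(|J|-1-B_0)\le C_1|J|$, so $|J|\le B_0+1+C_1$.

Thus $\sum_\mu\nu(U'_\mu)\le B_0+1+C_1$. By (11),
$$\frac1P\sum_\mu\nu(U_\mu)\le\frac{B_0+1+C_1}{c_M\,\rho L}\to0.\qquad∎$$

Lemma 4, together with Lemma 5 applied to $\rho/3$, gives $\rho\,(\nu(V)-\delta)\le o(1)$. Since $\delta$ is arbitrary, $\nu(V)\to0$. This proves (a). ∎

## Appendix D: Construction of the center

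Here only (D1) and the estimates (12) below are required of the data. The use of high-degree Hermite components to address one pattern at a time is inspired by the harmonic construction of [9].

### 1. A tilted law for one neuron

Fix an integer $k>12D+2$. Since $\sigma$ is not a polynomial, the Hahn–Banach theorem in Gaussian $L^1$ gives a function $\varphi$ with $|\varphi|\le1$ that is orthogonal to all polynomials of degree less than $k$ and satisfies $\mathbb E\varphi(G)\sigma(G)=2c_0>0$.

Let $dv$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Put $\beta=1/(4\sqrt m)$ and
$$p_\pm(v)=\prod_\lambda\big(1\pm\beta y_\lambda\varphi(v\cdot\xi^\lambda)\big).$$
Let $p^{(\mu)}_\pm$ be the same product without the factor $\mu$. Averaged over the data, it has mean one.

If $v\cdot v'=t$, then $|\mathbb E\varphi(v\cdot\xi)\varphi(v'\cdot\xi)|\le|t|^k$. The covariance of $p^{(\mu)}_\pm(v)$ and $p^{(\mu)}_\pm(v')$ is therefore at most $e^{d|t|^k/16}-1$ in absolute value. Since $t$ has density proportional to $(1-t^2)^{(d-3)/2}$, this bound has $L^2(dv\,dv')$ norm $O(d^{1-k/2})$.

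By Cauchy–Schwarz, for any $\omega\in L^2(dv)$ that depends on the data only through $(\xi^\mu,y_\mu)$,
$$\mathbb E\Big[\,\Big|\int(p^{(\mu)}_\pm-1)\,\omega\,dv\Big|\ \Big|\ \xi^\mu,y_\mu\Big]\le Cd^{1/2-k/4}\|\omega\|_2\le P^{-3}\|\omega\|_2 .$$
In the same way, $\mathbb E|\int p_\pm\,dv-1|\le P^{-3}$.

Let $z=\sqrt d\,v\cdot x^\mu$. Take $\omega$ to be the missing factor times one of $e^{z^2/8}$, $1\{z>t\}$ or $1\{z<-t\}$. In the last two cases $\|\omega\|_2\le2e^{-t^2/4}$, so the bound can be integrated over $t>0$. By Markov's inequality and a union bound, with probability tending to one,
$$\begin{gathered}\int p_\pm\,dv=1+O(1/P),\qquad\int p_\pm\,e^{z^2/8}\,dv\le C,\\ \int p_\pm\,\chi(z)\,dv=\int\big(1\pm\beta y_\mu\varphi(v\cdot\xi^\mu)\big)\chi(z)\,dv+O(1/P),\end{gathered}\tag{12}$$
simultaneously for all $\mu$ and all 1-Lipschitz $\chi$ with $\chi(0)=0$.

Draw a uniform sign $b$, then draw $v$ with density proportional to $p_b$, and put $w=\sqrt d\,v$. By (12), $h=w\cdot x^\mu$ is uniformly subgaussian. By (D1), the density of $v\cdot\xi^\mu$ under $dv$ tends to the standard normal density, with a Gaussian envelope. Hence, uniformly in $\mu$ and $\chi$,
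$$y_\mu\,\mathbb E[b\,\chi(h)]=\beta\big(\mathbb E\varphi(G)\chi(G)+o(1)\big).$$

Apply this to $\chi(t)=(\bar\sigma(st)-\bar\sigma(0))/s$, which is within $1/s$ of $\sigma$. Since $\mathbb Eb=0$, we obtain
$$y_\mu\,\mathbb E[s\,b\,\bar\sigma(sh)]\ge\beta(c_0s^2-s)\qquad\text{for all }\mu\text{ and }s\ge0.\tag{13}$$

### 2. Proof of (b)

Let the first $n=\lceil C_2\,m\ln P\rceil=o(P)$ neurons of $\theta^*$ be independent copies of $(b,w)$, and set the others to zero. For the moment, draw $\theta$ independently from $\gamma$.

Then $y_\mu(f_{\theta+s\theta^*}-f_\theta)(x^\mu)$ is a sum of $n$ independent copies of
$$X(s)=y_\mu\big[(a+sb)\sigma(g+sh)-a\sigma(g)\big],$$
with $a,g$ independent standard normal. The mean of $X(s)$ is the left side of (13).

As a function of $t=s/(1+s)\in[0,1]$, the ratio $X(s)/(1+s)^2$ is bounded and Lipschitz. Both constants are at most $C(1+|a|)(|g|+|h|)$, which is a subexponential variable. Apply Bernstein's inequality on a grid of mesh $1/P\ll\beta$, and also to the average of the Lipschitz constants. Since $n\beta^2\ge(C_2/16)\ln P$, for $C_2$ large the following holds with probability at least $1-P^{-2}$:
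$$y_\mu(f_{\theta+s\theta^*}-f_\theta)(x^\mu)\ge n\beta\Big[c_0s^2-s-\frac{c_0}4(1+s)^2\Big]\quad\text{for all }\mu\text{ and }s\ge0.\tag{14}$$

By Fubini's theorem, we can fix $\theta^*$ such that (14) has $\gamma$-probability at least $1-P^{-2}$. Dividing by $s^2$ and letting $s\to\infty$ shows that $\theta^*\in S$. The right side of (14) is always at least $-C\sqrt m\ln P$.

We now pass from $\gamma$ to $\nu$. The event (14) depends only on the first $n$ neurons of $\theta$. Take $J=\lfloor K/n\rfloor$ disjoint blocks of $n$ neurons, and call a block bad if (14) fails when that block is placed first. For fixed $\delta>0$, the $\gamma$-probability that at least $\delta J$ blocks are bad is at most $2^JP^{-2\delta J}$. This is eventually below $e^{-2C_0P}$, because $N\gg P^2$ implies $J\ln P\gg P$.

By transfer, the fraction of bad blocks is $o_p(1)$ under $\nu$. By exchangeability, (14) therefore holds with $\nu$-probability $1-o(1)$. On this event,
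$$B(\theta,\theta^*)\le\#\{\mu:\Delta^\mu(\theta)\le C\sqrt{m/K}\,\ln P\}.$$
By Lemma 2(ii), the right side is $O_p(P\sqrt{m/K}\ln P)=O_p(\Lambda\ln P)$. ∎

### 3. Proof of (c)

Keep the solution $\theta^*$ just constructed. Its existence did not use $N\gg P^2$.

Let $\phi^i_\mu$ be the feature vector of $\theta^i$ on pattern $\mu$, restricted to the neurons $j>n$. Under $\gamma^{\otimes k}$, these are the features of $kP$ unit patterns in $\mathbb R^{kd}$, whose Gram matrix consists of $k$ diagonal copies of the original one. Since $kP\ll K$, the proof of Lemma 1 shows that they are linearly independent with probability $1-e^{-cK}$. Passing to $\nu^{\otimes k}$ multiplies the failure probability by at most $e^{C_0kP}$, so they are still independent w.h.p.

There is then a vector $b^0$, supported on $j>n$, with $y_\mu\,b^0\cdot\phi^i_\mu=1$ for all $i$ and $\mu$. Obtain $\theta^{**}$ by adding $Mb^0$ to the output weights of $\theta^*$. The affected neurons have zero input weights, so $f_{\theta^{**}}=f_{\theta^*}$ and $\theta^{**}\in S$.

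Because $\sigma$ is homogeneous and 1-Lipschitz, there is a finite $C'$, depending on $\theta^*$ and the $\theta^i$ but not on $M$, such that
$$y_\mu f_{\theta^i+s\theta^{**}}(x^\mu)\ge y_\mu f_{\theta^i}(x^\mu)+s^2y_\mu f_{\theta^*}(x^\mu)+(M-C')s.$$
For $M\ge C'$, this is positive for all $i$, $\mu$ and $s\ge0$. ∎
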